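\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}

\title{\bfseries When is efficient inference under informative sampling possible without learning the efficient factor? Sharp thresholds for sparsely sampled cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cross-fitted Bayesian bootstrap of \citet{mkc} reaches the semiparametric variance bound under informative sampling when the factor $\bar\pi=1/E_p(W\mid x,y)$ is estimated consistently. We determine how far this requirement can be removed in a setting where $\bar\pi$ cannot be learned. About $n$ units are drawn by Poisson sampling from $J\gg n$ covariate cells of known and equal size, the analytic model is regular and correct, and the weights have bounded ratios. Consider the designs in which the log weight has residual variance at most $\tau_n^2$ after fitting cell effects and finitely many bounded regressors. Intervals that are valid under all designs can match the bound on this class, at every confidence level, if and only if $J(\tau_n^2+n^{-1/2})/n\to0$. Sufficiency comes from an unweighted score that is made exactly unbiased by a correction from sampled pairs. For $J=o(n^{3/2})$ we also find the exact minimax design effect in the transition region, over ignorable designs drawn at random across cells. For $J\gg n^{3/2}$, no valid interval improves uniformly on ordinary design weighting, even over designs whose weights are constant within cells.
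\end{abstract}

\section{Introduction}

Design weights protect a regression analysis against informative selection, at the cost of a larger variance. Much of this cost is avoidable, since variation in the weights that is explained by the covariates causes no selection bias. The difficulty is that a secondary analyst sees only the sampled values $(x_i,y_i,w_i)$ and must infer from them which part of the variation can safely be removed.

Earlier work takes two routes. \citet{dumouchel} test whether the weights can be dropped. \citet{magee}, \citet{ps} and \citet{kimskinner} multiply the weights by a fitted factor. \citet{mtk} complete the second route by deriving the semiparametric bound, which involves $\bar\pi(x,y)=1/E_p(W\mid x,y)$, and \citet{chiba} give bounds for dependent, non-informative designs. \citet{mkc}, abbreviated MKC, turn the efficient score into a general Bayesian method, their Procedure~II. Its score is exactly unbiased for every working factor, so the fitted factor needs no convergence rate. Their efficiency statement does require it to converge to $\bar\pi$.

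In this paper we ask whether that last requirement is necessary. We let the covariate take $J$ values, which we call cells, with $J$ much larger than the sample size $n$. The weights may depend on the cell in an arbitrary way. Almost all cells are then unsampled, and there are simple designs under which no bounded fitted factor has a smaller sandwich variance than ordinary design weighting (Proposition~\ref{prp:fitted}).

The bound can nevertheless be reached. We replace each smoothed weight by an unbiased estimate of it, computed from the other sampled units of the same cell. For $J=o(n^{3/2})$, known and comparable cell sizes, and weights of bounded ratio, a Bayesian bootstrap based on these weights is calibrated uniformly over Poisson designs. It matches the bound when the weights are close enough to log-linear within cells (Theorem~\ref{thm:valid}).

We then prove matching lower bounds, for cells of equal size. They apply to every interval procedure and give a necessary and sufficient condition for matching the bound (Corollary~\ref{cor:main}). The condition has two parts. One limits the unexplained variation of the weights; at that boundary we find the exact minimax design effect over random ignorable designs (Theorem~\ref{thm:exact}). The other is $J=o(n^{3/2})$, and it is needed even when there is no unexplained variation (Theorem~\ref{thm:threshold}).

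Several ingredients are borrowed. Removing the bias of a stable estimator by a sample covariance goes back to \citet{hartley}. Corrections by second-order $U$-statistics were developed by \citet{robins2008}. The closest use that we know of is by \citet{zeng}, who estimate treatment effects with $J$ covariate levels and obtain mean squared error of order $J/n^2+1/n$ under effect homogeneity or, for a variance-weighted effect, with a known covariate law. That rate is parametric only for $J=O(n)$, whereas our results concern the efficient constant for $J\gg n$. Our lower bounds randomize a nuisance function over many cells, in the manner of \citet{ritov}. We have not found the $n^{3/2}$ threshold or the exact design effect in earlier work.

Section~\ref{sec:setup} describes the model. Section~\ref{sec:proc} constructs the procedure and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:unknown} treats unknown cell sizes, and Section~\ref{sec:conc} discusses limitations. Proofs are in the appendix.

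\section{Basic Setup}
\label{sec:setup}

A population of $N$ units is divided into $J$ cells. Cell $j$ has $N_j$ units, which share a fixed covariate value $x_j$. The covariate includes the cell label, although the analytic model need not use it. Data arise in two phases, independently over units.
\begin{enumerate}
\item A unit in cell $j$ receives a response $y$ from $f(y\mid x_j;\theta)$ and a scaled weight $v$ from a distribution $G_j(\cdot\mid y)$.
\item The unit is sampled with probability $\pi=\varrho/v$, where $\varrho$ is a nominal sampling fraction. Its design weight is $w=1/\pi$.
\end{enumerate}
We call $G=(G_1,\ldots,G_J)$ the design. Let $I_i$ be the sampling indicator, $A$ the sample, $A_j$ its part in cell $j$, and $n_j=|A_j|$. The analyst observes $(x_i,y_i,w_i)$ for $i\in A$ and, except in Section~\ref{sec:unknown}, knows the $N_j$. Put
\[
n=N\varrho,\qquad \bar N=N/J,\qquad \lambda=n/J .
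\]
As in MKC, $E_p$ and $E_s$ denote population-level and sample-level expectations, and $S=\partial\log f/\partial\theta$. An unconditional $E_p$ averages over cells with weights $N_j/N$. The target is $c^\top\theta$ for a fixed $c\ne0$.

The cells and the design may change with $n$. The following conditions are assumed throughout.
\begin{enumerate}[label=(A\arabic*)]
\item $n\to\infty$ and $\lambda\to0$. For a fixed $M>1$, every $G_j$ is supported on $[M^{-1},M]$, and $N_j\ge2$ and $M^{-1}\le N_j/\bar N\le M$.
\item $\Theta\subset\mathbb R^p$ is compact and convex with nonempty interior. The density $f$ is positive, and $\log f$ has three continuous derivatives in $\theta$ whose norms are bounded by a function $F(x,y)\ge1$. For some $\delta_0>0$, $\sup_x\int e^{\delta_0F}\sup_\theta f\,dy<\infty$.
\item The eigenvalues of $\mathcal I_n(\theta)=E_p(SS^\top)$ are bounded away from zero, uniformly in $n$ and $\theta$.
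\item There is an estimator $\tilde\theta\in\Theta$, computed from the sampled values alone, that is $\sqrt n$-consistent uniformly in $(\theta,G)$.
\end{enumerate}
Condition (A1) forces $\varrho\to0$, so it bounds the ratios of the weights where MKC bound the weights themselves. Normal linear, logistic and Poisson regression with bounded regressors satisfy (A2). Given (A3), the design-weighted likelihood estimator satisfies (A4) in these models.

For a positive working factor $q(x,y)$, Procedure~II uses the score $\sum_{i\in A}w_iq_i\{S_i-m_q(x_i)\}$, with $m_q(x)=E(qS\mid x)/E(q\mid x)$ computed under the analytic model. On the $\sqrt n$ scale its sandwich variance for the target is
\begin{equation}
\sigma_q^2=c^\top A_q^{-1}V_qA_q^{-1}c,\quad
A_q=E_p\{q(S-m_q)^{\otimes2}\},\quad
V_q=E_p\{vq^2(S-m_q)^{\otimes2}\}.
\label{eq:sandwich}
\end{equation}
The choice $q\equiv1$ is ordinary design weighting, with variance $\sigma_{\rm HT}^2$. The optimal choice is $q^\star=\bar\pi/\varrho=1/E_p(v\mid x,y)$ (MKC, Proposition~2), which gives
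\[
\sigma_\star^2=c^\top(\mathcal I^\star)^{-1}c,\qquad \mathcal I^\star=A_{q^\star}.
\]
We call $\sigma_\star^2$ the \emph{benchmark}. For a fixed design it is the semiparametric bound when only the sampled units are used. Population covariate information can lower that bound under informative designs, but not under ignorable ones \citep[Section~3]{mtk}.

Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$. An interval $C_n$ is \emph{honest} if
\[
\liminf_n\ \inf_{\theta,G}P_{\theta,G}(c^\top\theta\in C_n)\ge1-\alpha,
\]
where $G$ ranges over all designs allowed by (A1). It has \emph{variance at most} $\sigma^2$ under a sequence of laws if $\sqrt n\,|C_n|\le2z\sigma+o_p(1)$ under that sequence.

It remains to measure how much the weights vary within cells. Let $b(x,y)$ be a bounded vector of fixed dimension, let $\mathcal E$ be a compact set containing $0$, and put $q_\eta=\exp(\eta^\top b)$. Define
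\begin{equation}
\tau^2(\eta)=E_p\bigl[\Var_p\{\log W+\eta^\top b(X,Y)\mid X\}\bigr],\qquad
\tau^2=\min_{\eta\in\mathcal E}\tau^2(\eta).
\label{eq:tau}
\end{equation}
Thus $\tau=0$ means that $\pi$ equals $q_\eta(x,y)$ times an unrestricted cell effect, for some $\eta\in\mathcal E$. Such a design is informative whenever $q_\eta$ varies with $y$.

\section{A general Bayesian procedure based on sampled pairs}
\label{sec:proc}

\subsection{The pair weights}

Suppose that $\pi$ equals $q$ times a cell effect. Then $\bar\pi=\pi$, and the efficient score $w\bar\pi(S-m_{\bar\pi})$ reduces to $S-m_q$. This is the conditional-likelihood score behind Procedure~I of MKC, and it does not involve the cell effects. It is biased under other designs, however. To remove the bias, define for $i\in A_j$ the \emph{pair weight}
\begin{equation}
h_i=1+\frac1{N_j-1}\sum_{k\in A_j}\frac{w_iq_i-w_kq_k}{q_k}.
\label{eq:pair}
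\end{equation}

\begin{prp}[Exact unbiasedness]
\label{prp:unbiased}
Let $q$ be a fixed factor bounded away from zero and infinity. Under every design, for a unit $i$ of cell $j$,
\[
E(h_i\mid y_i,w_i,I_i=1)=w_iq_i\,E_p(\pi/q\mid x_j).
\]
Consequently, for every integrable $\phi(x,y)$,
\begin{equation}
E\sum_{i\in A_j}h_i\phi_i=N_j\,E_p(\pi/q\mid x_j)\,E_p(q\phi\mid x_j).
\label{eq:mean}
\end{equation}
In particular $\sum_{i\in A}h_i\{S_i-m_q(x_i)\}$ has mean zero at the true parameter. If $wq$ is constant within each cell, then every $h_i$ equals one.
\end{prp}

For $q\equiv1$, $h_i$ is unbiased for the smoothed weight $w_i/E_s(W\mid x_i)$ of \citet{ps}. It can be negative, and it can be as large as $1/\lambda$. Its advantage is that its noise is proportional to the within-cell variation of $wq$.

\subsection{Cell-level loss-likelihood bootstrap}

We combine the pair-weighted score with that of Procedure~II and apply a one-step form of the bootstrap of \citet{lyddon}, resampling whole cells. Choose a truncation level $L$, put $s=S\,1\{F\le L\}$, and let
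\[
r(\theta;x,y)=s(\theta;x,y)-\frac{E(qs\mid x;\theta)}{E(q\mid x;\theta)} .
\]
Since $E(qr\mid x;\theta)=0$, truncation preserves exact unbiasedness.

\begin{algo}[Pair-weighted one-step bootstrap]
\label{algo}
\leavevmode
\begin{enumerate}
\item Assign each cell to a training set independently with probability $J/n^{3/2}$. Let $\hat\eta\in\mathcal E$ minimize the sum of $\{\log(w_i/w_k)+\eta^\top(b_i-b_k)\}^2$ over the training cells with exactly two sampled units $i,k$. Discard the training cells, and use $q=\hat q=q_{\hat\eta}$ below.
\item Put $h_{0i}=\varrho w_i\hat q_i$ and $h_{1i}=h_i$. For $l=0,1$, compute $\Psi_{lj}(\theta)=\sum_{i\in A_j}h_{li}r(\theta;x_i,y_i)$ and
\[
\hat B_l=-\frac1n\sum_j\frac{\partial\Psi_{lj}(\tilde\theta)}{\partial\theta^\top},\qquad
\hat\varphi_{lj}=n^{-1/2}c^\top\hat B_l^{-1}\Psi_{lj}(\tilde\theta).
\]
\item Put $\hat\varphi_j=(1-\hat\omega)\hat\varphi_{0j}+\hat\omega\hat\varphi_{1j}$, with $\hat\omega\in[0,1]$ chosen to minimize $\hat\sigma^2=\sum_j\hat\varphi_j^2$.
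\item Return draws $\vartheta^*=c^\top\tilde\theta+n^{-1/2}\sum_jg_j\hat\varphi_j$, with independent standard exponential $g_j$. Write $\hat\vartheta$ for their mean, obtained by setting every $g_j=1$.
\end{enumerate}
\end{algo}

\subsection{Asymptotic validity}

\begin{theorem}[Uniform calibration and efficiency]
\label{thm:valid}
Assume (A1)--(A4), $L\to\infty$ and $L^2J/n^{3/2}\to0$. The following hold along every sequence of parameters and designs.
\begin{enumerate}[label=(\alph*)]
\item $\sqrt n(\hat\vartheta-c^\top\theta)/\hat\sigma\rightsquigarrow N(0,1)$, and the conditional law of $\sqrt n(\vartheta^*-\hat\vartheta)/\hat\sigma$ given the data converges to $N(0,1)$ in probability. Hence the equal-tailed credible interval is honest and has variance at most $\hat\sigma^2$.
\item $\hat\sigma^2\le\sigma_{\hat q}^2+o_p(1)$.
\item If also $L^2J\tau^2/n\to0$, then $\hat\sigma^2\le\sigma_\star^2+o_p(1)$.
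\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:valid}. Parts (a) and (b) do not require the log-linear model to be even approximately correct. Part (c) reaches the benchmark with no estimate of the cell effects in $\bar\pi$. This agrees with the principle of \citet{klaassen} that an efficient influence function must be estimable: $\bar\pi$ enters that function through $w\bar\pi$ and $m_{\bar\pi}$, and both can be estimated when $\bar\pi$ itself cannot.

\section{Lower bounds for honest intervals}
\label{sec:lower}

In this section all cells have size $\bar N$. Until Corollary~\ref{cor:main}, the true parameter is an interior point $\theta_0$, and $\mathcal I_n(\theta_0)\to\mathcal I$. Put $\sigma_0^2=c^\top\mathcal I^{-1}c$.

\subsection{Random ignorable designs}

In a \emph{random ignorable design} the $G_j$ do not depend on $y$ and are drawn independently from a common law, which may depend on $n$. Probabilities include this draw. Let $\mu_j$ and $\nu_j$ be the means of $v$ and $1/v$ under $G_j$. We normalize by $E\nu_j=1$, so that $n$ is the expected sample size, and define
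\[
D=E\mu_j,\qquad \chi=E(\mu_j\nu_j)-1 .
\]
Here $D$ is the design effect due to weighting \citep{kish}, and we hold it fixed with $D>1$. The quantity $\chi\ge0$ is the average excess design effect within a cell. It is also the mean of $\tilde\pi/\bar\pi-1$, where $\tilde\pi=E_p(\pi\mid x,y)$ is the default factor of MKC. When $\chi\to0$, the law of large numbers applied to (\ref{eq:sandwich}) gives
\begin{equation}
\sigma_\star^2\to_p\sigma_0^2,\qquad \sigma_{\rm HT}^2\to_pD\sigma_0^2 .
\label{eq:ends}
\end{equation}

The least favorable examples are simple. Fix a finitely supported law $H$ on $[M^{-1},M]$ with $\int a^{-1}dH=1$ and $\int a\,dH=D$. Draw $a_j$ from $H$ independently and set $G_j=G_{a_j}$, where
\begin{equation}
G_a=(1-\epsilon)\delta_a+\epsilon H .
\label{eq:family}
\end{equation}
Each unit thus takes the base weight of its cell, except that with probability $\epsilon$ it takes a fresh one. Write $P^\epsilon$ for the resulting law of the data. A direct calculation gives $\chi=\epsilon(2-\epsilon)(D-1)$.

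\begin{prp}[No fitted factor improves on design weighting]
\label{prp:fitted}
Under a random ignorable design, let $\hat q$ be any factor computed from the data, with values in a fixed compact subset of $(0,\infty)$. Then its sandwich variance (\ref{eq:sandwich}) satisfies $\sigma_{\hat q}^2\ge D\sigma_0^2-o_p(1)$.
\end{prp}

The proof is in Appendix~\ref{app:fitted}. Under $P^0$ with $J=o(n^{3/2})$, Algorithm~\ref{algo} therefore improves on every such sandwich variance by a factor of at least $D$. This factor can be made arbitrarily large by increasing $M$.

\subsection{The exact design effect in the transition region}

Let $\lambda'=(\bar N-1)\varrho$, which lies between $\lambda/2$ and $\lambda$. For $0<\zeta<\infty$ define
\begin{equation}
\Delta(D,\zeta)=1+\Bigl(\frac1{D-1}+\frac1\zeta\Bigr)^{-1}.
\label{eq:Delta}
\end{equation}

\begin{theorem}[Minimax design effect]
\label{thm:exact}
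Assume equal cell sizes, $J=o(n^{3/2})$ and $0<\zeta<\infty$.
\begin{enumerate}[label=(\alph*)]
\item Under every random ignorable design with $2\chi/\lambda'\to\zeta$, Algorithm~\ref{algo} with $\mathcal E=\{0\}$ and $L$ as in Theorem~\ref{thm:valid} satisfies $\hat\sigma^2\to_p\Delta(D,\zeta)\sigma_0^2$.
\item The design (\ref{eq:family}) with $\epsilon=\zeta\lambda'/\{4(D-1)\}$ is one of these. If an honest interval has variance at most a constant $\sigma^2$ under $P^\epsilon$, then $\sigma^2\ge\Delta(D,\zeta)\sigma_0^2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:exact}. As $\zeta$ runs from zero to infinity, $\Delta$ increases from $1$ to $D$, that is, from the benchmark to ordinary design weighting. The algorithm follows the whole curve without knowing $D$ or $\zeta$. For example, $D=3$, $\lambda'=0.1$ and $\chi=0.01$ give $\Delta\approx1.18$ in the limiting formula, against at least $3$ for a fitted factor.

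\subsection{The threshold $n^{3/2}$}

Under $P^0$ the weights are constant within cells, and the pair weights have no noise for any $J$. Honesty still imposes a limit.

\begin{theorem}[Weights constant within cells]
\label{thm:threshold}
Assume equal cell sizes.
\begin{enumerate}[label=(\alph*)]
\item Let $J/n^{3/2}\to\infty$. If an honest interval has variance at most a constant $\sigma^2$ under $P^0$, then $\sigma^2\ge D\sigma_0^2$.
\item Let $J/n^{3/2}$ have a finite positive limit. For all sufficiently small $\alpha$, no honest interval has variance at most $\sigma_0^2$ under $P^0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:threshold}. The exponent has the following explanation. Changing the weights of a fraction $n^{-1/2}$ of the units, in a way that depends on $y$, can shift the unweighted estimator by a standard error. The change can be seen only by comparing units of the same cell. The sample contains about $n^2/J$ such pairs, so about $n^{3/2}/J$ of them reveal it.

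Say that the benchmark is \emph{attainable} on a class of pairs $(\theta,G)$ if, for every $\alpha$, some honest interval has variance at most $\sigma_\star^2$ along every sequence in the class.

\begin{corollary}[Necessary and sufficient condition]
\label{cor:main}
Assume (A1)--(A4) and known, equal cell sizes, and let $\tau_n\ge0$. The benchmark is attainable on $\{(\theta,G):\tau\le\tau_n\}$ if and only if
\begin{equation}
\frac Jn\bigl(\tau_n^2+n^{-1/2}\bigr)\to0 .
\label{eq:iff}
\end{equation}
\end{corollary}

\section{An implementation without the cell sizes}
\label{sec:unknown}

The pair weights use the $N_j$, whereas MKC use only sampled values. If the weights follow a given profile exactly within cells, the sizes are not needed.

Fix a factor $q$ bounded away from zero and infinity. Let $\mathcal C$ be the event that $w_iq_i$ is constant over $A_j$ for every $j$. Retain only the cells with one sampled unit. Give these units weight one on $\mathcal C$ and weight $\varrho w_iq_i$ otherwise. Then apply steps~2 and~4 of Algorithm~\ref{algo} with the factor $q$ and this single set of weights.

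\begin{prp}[Unknown cell sizes]
\label{prp:unknown}
Assume (A1)--(A4), with the $N_j$ unknown, and let $L\to\infty$ and $L^2J/n^{3/2}\to0$. The resulting credible interval is honest. It has variance at most $\sigma_\star^2$ along every sequence of designs under which $wq$ is constant within each cell.
\end{prp}

The proof is in Appendix~\ref{app:unknown}. Take $q\equiv1$ and compare with Theorem~\ref{thm:threshold}. For weights that are constant within cells, $J=o(n^{3/2})$ remains the exact condition for attainability when the cell sizes are comparable but unknown.

\section{Concluding remarks}
\label{sec:conc}

MKC showed that efficiency needs no convergence rate for the fitted factor. With sparsely sampled cells it does not always need consistency either, and (\ref{eq:iff}) says exactly when consistency can be dispensed with in our setting. For weights that are constant within cells, the limit is set by the number of pairs available to check that constancy.

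Our results are asymptotic, and we have not studied finite-sample behavior. They assume Poisson sampling and an analytic model that is correct given the cell, which excludes random cell effects in the response. The exact constant in Theorem~\ref{thm:exact} is for random ignorable designs. We have not determined the best interval length when $J$ is of exact order $n^{3/2}$, or the threshold when $\tau>0$ and the cell sizes are unknown.

\appendix
\section{Proofs}

The letter $C$ denotes constants that do not depend on $n$, $j$, $\theta$ or $G$. The count $n_j$ is binomial with mean of order $\lambda$, and $P(n_j=i)\le(C\lambda)^i/i!$. Hence, for fixed $k\ge0$ and $l\ge1$,
\begin{equation}
E[n_j^k\,1\{n_j\ge l\}]\le C\lambda^l,\qquad P(n_j=2)\asymp\lambda^2 .
\label{eq:binom}
\end{equation}
Given the counts, the sampled units are independent draws from the sample-level laws of their cells. Within a cell, the density ratio between the sample-level and population-level laws lies in $[M^{-2},M^2]$.

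\subsection{Proof of Proposition~\ref{prp:unbiased} and Theorem~\ref{thm:valid}}
\label{app:valid}

For each of the $N_j-1$ other units $k$ of cell $j$, independence gives
\[
E\{I_k(w_iq_i-w_kq_k)/q_k\mid y_i,w_i,I_i=1\}=w_iq_iE_p(\pi/q\mid x_j)-1 .
\]
This proves the first identity of Proposition~\ref{prp:unbiased}. Multiplying that identity by $\pi_i\phi_i$ and averaging gives (\ref{eq:mean}). The remaining claims follow from $E\{q(S-m_q)\mid x\}=0$ and (\ref{eq:pair}).

For Theorem~\ref{thm:valid}, fix a sequence of designs and of true parameters, the latter denoted by $\theta_0$. It is enough to show that every subsequence has a further subsequence along which the claims hold.

\emph{Step 1: the fitted profile.} For a training cell with $A_j=\{i,k\}$, let $Z_j$ be the vector with components $\log(w_i/w_k)$ and $b_i-b_k$. For other cells let $Z_j=0$. The $Z_j$ are independent and bounded. Put $\hat\Sigma=\sum_jZ_jZ_j^\top$, $\Sigma=E\hat\Sigma$ and $\bar\eta=(1,\eta^\top)^\top$. By (\ref{eq:binom}) and the bounded density ratio,
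\[
\bar\eta^\top\Sigma\bar\eta\asymp(J/n^{3/2})J\lambda^2\tau^2(\eta)=\sqrt n\,\tau^2(\eta).
\]
For $R>0$ put $\Sigma_R=\Sigma+RI$. In Frobenius norm,
\[
E\|\Sigma_R^{-1/2}(\hat\Sigma-\Sigma)\Sigma_R^{-1/2}\|^2
\le\sum_jE(Z_j^\top\Sigma_R^{-1}Z_j)^2
\le\frac CR\operatorname{tr}(\Sigma_R^{-1}\Sigma)\le\frac CR .
\]
So $\Sigma\preceq2\hat\Sigma+RI$ with probability at least $1-C/R$. Now $\hat\eta$ minimizes $\bar\eta^\top\hat\Sigma\bar\eta$ over a bounded set. Comparing it with a minimizer of $\tau^2(\eta)$ and using Markov's inequality gives
\begin{equation}
\tau^2(\hat\eta)=O_p(\tau^2+n^{-1/2}).
\label{eq:train}
\end{equation}

The training cells contain a fraction $o_p(1)$ of the population. By changing $\tilde\theta$ on an event of arbitrarily small probability, we may assume that $\sqrt n\|\tilde\theta-\theta_0\|$ is bounded. We may therefore condition on the training cells and their data, treating $q=\hat q$ as fixed, the discarded fraction as $o(1)$, and (\ref{eq:train}) as a deterministic bound. Sums below run over the retained cells.

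\emph{Step 2: moments.} Put $u=vq$ and $\nu(x)=E_p(1/u\mid x)$. Both are bounded away from zero and infinity. By (\ref{eq:pair}),
\[
\sum_{i\in A_j}|h_i-1|\le C\lambda^{-1}\sum_{i\ne k}I_iI_k|u_i-u_k|,
\]
where $i,k$ run over the units of cell $j$. The square of the last sum is at most $n_j^2\sum_{i\ne k}I_iI_k(u_i-u_k)^2$. Given the data of units $i$ and $k$, $n_j$ has bounded moments. Hence
\begin{equation}
E\Bigl(\sum_{i\in A_j}|h_i-1|\Bigr)^2\le C\Var_p(\log u\mid x_j).
\label{eq:noise}
\end{equation}
For $T_j=\sum_{i\in A_j}(|h_{0i}|+|h_{1i}|)$ we obtain
\begin{equation}
ET_j\le C\lambda,\qquad ET_j^2\le C,\qquad T_j\le Cn_j^2/\lambda .
\label{eq:T}
\end{equation}

By (A2), $r$ and its first two derivatives in $\theta$ are bounded by $CL$. Also $r-(S-m_q)\to0$ in conditional fourth mean, uniformly in $x$. Let $\Psi_l=\sum_j\Psi_{lj}$ and $B_l=-n^{-1}E\dot\Psi_l(\theta_0)$, where a dot denotes a derivative in $\theta$. Differentiating $E(qr\mid x;\theta)=0$ gives $E(q\dot r\mid x)=-E(qrS^\top\mid x)$. Together with (\ref{eq:mean}), this yields
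\begin{equation}
E\Psi_{lj}(\theta_0)=0,\qquad B_0=A_q+o(1),\qquad B_1=A_{\nu q}+o(1).
\label{eq:bread}
\end{equation}
Here we used $m_{\nu q}=m_q$. Every factor satisfies $A_q\succeq(\inf q)\mathcal I_n$, so the $B_l^{-1}$ are bounded.

\emph{Step 3: linearization.} Put $\varphi_{lj}=n^{-1/2}c^\top B_l^{-1}\Psi_{lj}(\theta_0)$. By (\ref{eq:T}) and independence of the cells,
\[
\hat B_l-B_l=O_p(L\sqrt J/n),\quad \Psi_l(\theta_0)=O_p(L\sqrt J),\quad
\sum_j\|\Psi_{lj}(\theta_0)\|^2=O_p(L^2J).
\]
Taylor's theorem and $\sum_jT_j=O_p(n)$ give $\Psi_l(\theta_0)=\Psi_l(\tilde\theta)+n\hat B_l(\tilde\theta-\theta_0)+O_p(L)$. Also $\|\Psi_{lj}(\tilde\theta)-\Psi_{lj}(\theta_0)\|\le CLT_j/\sqrt n$. Therefore
\begin{align}
\sqrt n\,c^\top(\tilde\theta-\theta_0)+\sum_j\hat\varphi_{lj}-\sum_j\varphi_{lj}&=O_p(L^2J/n^{3/2})=o_p(1),\label{eq:lin}\\
\sum_j(\hat\varphi_{lj}-\varphi_{lj})^2&=O_p(L^4J^2/n^3)=o_p(1).\label{eq:sq}
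\end{align}

\emph{Step 4: the Lindeberg condition.} By (\ref{eq:T}), $|\varphi_{0j}|+|\varphi_{1j}|\le e_nn_j^2$ with $e_n=CL/(\lambda\sqrt n)\to0$. Fix $t>0$. For large $n$, $e_nn_j^2>t$ implies $n_j\ge6$. So (\ref{eq:binom}) gives
\[
\sum_jE[e_n^2n_j^4\,1\{e_nn_j^2>t\}]
\le t^{-6}e_n^8\sum_jE[n_j^{16}1\{n_j\ge6\}]
\le Ct^{-6}e_n^2J(e_n\lambda)^6 .
\]
Since $L^2=o(\sqrt n)$, we have $e_n\lambda=O(n^{-1/4})$, and the right side tends to zero.

\emph{Step 5: calibration.} Define
\[
\sigma_n^2=\min_{0\le\omega\le1}\Var\sum_j\{(1-\omega)\varphi_{0j}+\omega\varphi_{1j}\}.
\]
Taking $\omega=0$ gives $\sigma_n^2\le\sigma_q^2+o(1)$. To bound $\sigma_n$ below, let $\dot\ell$ be the score of the observed data for $\theta$, with $G$ fixed. A unit contributes $S$ if it is sampled and $-E_p(\pi S\mid x)/\{1-E_p(\pi\mid x)\}=O(\varrho)$ otherwise, so $\Var\dot\ell=O(n)$. Differentiating $E_\theta\Psi_l(\theta)=0$ gives $E(\Psi_l\dot\ell^\top)=nB_l$. Each sum in the definition of $\sigma_n^2$ thus has covariance $\|c\|^2$ with $c^\top\dot\ell/\sqrt n$. By the Cauchy--Schwarz inequality, $\sigma_n^2\ge1/C$.

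Put $\varphi'_j=\varphi_{1j}-\varphi_{0j}$ and $k_n^2=\max(1,\Var\sum_j\varphi'_j)$. The independent centered vectors $(\varphi_{0j},\varphi'_j/k_n)$ have bounded total covariance and satisfy the Lindeberg condition. Pass to a subsequence on which the total covariance converges to $\Gamma$ and $k_n$ converges in $[1,\infty]$. The sum of these vectors converges to $N(0,\Gamma)$. The sum of their outer products converges to $\Gamma$ in probability, and their largest norm tends to zero in probability. By (\ref{eq:sq}), the last two statements also hold for the estimated vectors.

If $\Gamma_{22}>0$, then $k_n\hat\omega$ converges in probability to the minimizer of $\Gamma_{11}+2t\Gamma_{12}+t^2\Gamma_{22}$ over $0\le t\le\lim k_n$. If $\Gamma_{22}=0$, then $k_n=1$ eventually and the value of $\hat\omega$ does not affect the limit. In both cases $\hat\sigma^2=\sigma_n^2+o_p(1)$, and (\ref{eq:lin}) gives $\sqrt n(\hat\vartheta-c^\top\theta_0)/\hat\sigma\rightsquigarrow N(0,1)$. Given the data, $\sqrt n(\vartheta^*-\hat\vartheta)=\sum_j(g_j-1)\hat\varphi_j$ has variance $\hat\sigma^2$, and $\max_j|\hat\varphi_j|\to_p0$. The Lindeberg theorem applies again. This proves (a) and (b).

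\emph{Step 6: efficiency.} Under the condition of (c), (\ref{eq:train}) gives $L^2J\tau^2(\hat\eta)/n\to0$. By (\ref{eq:noise}), $n^{-1}\Var\sum_i(h_i-1)r_i\to0$. Hence
\[
n^{-1}\Var\Psi_1(\theta_0)=E_p(v^{-1}rr^\top)+o(1).
\]
Next, $E_p(v^{-1}-\nu q)^2=E_p\{q^2(u^{-1}-\nu)^2\}\le C\tau^2(\hat\eta)\to0$, so the right side is $A_{\nu q}+o(1)$. Taking reciprocals, conditioning on $(x,y)$ and taking reciprocals again gives $E_p(q^\star-\nu q)^2\to0$. The formula
\[
A_q=E_p(qSS^\top)-E_p\{E(qS\mid x)^{\otimes2}/E(q\mid x)\}
\]
shows that $A_q$ is Lipschitz in the $L_2$ norm of $q$, among factors bounded away from zero and infinity. Thus $A_{\nu q}=\mathcal I^\star+o(1)$. With (\ref{eq:bread}), the choice $\omega=1$ gives $\sigma_n^2\le\sigma_\star^2+o(1)$. \qed

\subsection{Proof of Proposition~\ref{prp:fitted}}
\label{app:fitted}

Write $\psi=\hat q(S-m_{\hat q})$ and $\Gamma_j=E(\psi\psi^\top\mid x_j)$, with $\hat q$ held fixed in the expectation. The $\Gamma_j$ are bounded functions of the data, and $V_{\hat q}=J^{-1}\sum_j\mu_j\Gamma_j$. Given the data, the $\mu_j$ are independent. Since $P(n_j=0\mid G_j)=1-O(\lambda)$, the conditional mean of $\mu_j$ in an unsampled cell is $D+O(\lambda)$. The sampled cells form a fraction $O_p(\lambda)$ of all cells. Chebyshev's inequality therefore gives $V_{\hat q}=D\,E_p(\psi\psi^\top)+o_p(1)$.

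Since $A_{\hat q}=E_p(\psi S^\top)$, the matrix Cauchy--Schwarz inequality gives $E_p(\psi\psi^\top)\succeq A_{\hat q}\mathcal I_n^{-1}A_{\hat q}$. The result follows because $A_{\hat q}^{-1}$ is bounded. \qed

\subsection{Local alternatives}
\label{app:alt}

Both lower bounds use the same alternatives. Put $d=\mathcal I^{-1}c/\sigma_0$, $\theta_t=\theta_0+td/\sqrt n$ and $S_0=d^\top S(\theta_0)$. Then $c^\top\theta_t=c^\top\theta_0+t\sigma_0/\sqrt n$ and $E_pS_0^2\to1$. For large $K$ let
\[
S_K=\{S_0-E(S_0\mid x,F\le K)\}\,1\{F\le K\},
\]
with the expectation taken at $\theta_0$. Then $E(S_K\mid x)=0$, $E(S_0S_K\mid x)=E(S_K^2\mid x)$ and $|S_K|\le2\|d\|K$. Also $S_K\to S_0$ in conditional fourth mean as $K\to\infty$, uniformly in $x$. Write $\rho=f(y\mid x;\theta_t)/f(y\mid x;\theta_0)$. For fixed $t$, Taylor's theorem bounds $|\sqrt n(\rho-1)-tS_0|$ by $O(n^{-1/2})F^2\exp\{O(n^{-1/2})F\}$. By (A2) this tends to zero in conditional mean square, uniformly in $x$.

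Let $\epsilon>0$, and let $\mu_a=(1-\epsilon)a+\epsilon D$ be the mean of $G_a$. Put
\[
\xi=\xi(a,v)=(v-\mu_a)/\epsilon,\qquad \beta=\gamma S_K/(\sqrt n\rho).
\]
Define $P^\epsilon_{t,\gamma}$ by drawing the $a_j$ from $H$ and giving each unit of a cell with $a_j=a$ the joint law
\begin{equation}
(1+\beta\xi)\,f(y\mid x_j;\theta_t)\,dy\,G_a(dv).
\label{eq:alt}
\end{equation}
We always arrange that, for large $n$,
\begin{equation}
K=o(\sqrt n),\qquad 16M\|d\|\,|\gamma|K\le\epsilon\sqrt n .
\label{eq:small}
\end{equation}
Then $\rho\ge1/2$ on $\{F\le K\}$ for large $n$, so $|\beta|\le\epsilon/(4M)$ and $|\beta\xi|\le1/4$.

Since $\xi$ has mean zero under $G_a$, the response in (\ref{eq:alt}) has density $f(y\mid x_j;\theta_t)$. Thus $P^\epsilon_{t,\gamma}$ is a mixture of laws in our model with parameter $\theta_t$, and honest intervals keep their coverage under it. Since $\beta$ has mean zero at $\theta_t$, the weight has law $G_a$. The base weights, unit weights and sampling indicators therefore have the same joint law as under $P^\epsilon$.

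We use one standard expansion. Suppose $(Y_j,R_j)$ are independent centered pairs with $\sum EY_j^2\to\Omega$, $\sum EY_j^4\to0$ and $\sum ER_j^2\to0$. Then
\begin{equation}
\sum_jY_j\rightsquigarrow N(0,\Omega),\qquad
\sum_j\log(1+Y_j+R_j)=\sum_jY_j-\Omega/2+o_p(1).
\label{eq:lan}
\end{equation}
The first claim is Lyapunov's theorem. The second follows by expanding the logarithm, because $\sum R_j\to_p0$, $\sum(Y_j+R_j)^2\to_p\Omega$ and $\max|Y_j+R_j|\to_p0$.

The next lemma is a version of the local asymptotic minimax argument \citep[Chapter~8]{vdv}. Likelihood ratios refer to absolutely continuous parts.

\begin{lemma}
\label{lem:length}
For each $t\in\mathbb R$ let $Q_{n,t}$ be a mixture of laws in the model with parameter $\theta_t$. Suppose that, under $P_n$, $X_n\rightsquigarrow N(0,\iota)$ with $\iota>0$ and
\[
dQ_{n,t}/dP_n\ge\exp\{tX_n-t^2\iota/2+o_p(1)\}.
\]
If an honest interval has variance at most $\sigma^2$ under $P_n$, then $\sigma^2\ge\sigma_0^2/\iota$.
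\end{lemma}

\begin{proof}
Write the midpoint of the interval as $c^\top\theta_0+U_n\sigma_0/\sqrt n$, and fix $\ell>z\sigma/\sigma_0$. Outside an event of vanishing $P_n$-probability, $|U_n-t|>\ell$ implies that the interval misses $c^\top\theta_t$. Along a subsequence, $(X_n,U_n)\rightsquigarrow(X,U)$ with $U\in[-\infty,\infty]$. Honesty and the portmanteau theorem give $E[e^{tX-t^2\iota/2}1\{|U-t|>\ell\}]\le\alpha$. Equivalently,
\[
E[e^{tX-t^2\iota/2}1\{|U-t|\le\ell\}]\ge1-\alpha\qquad\text{for all }t .
\]
Average over $t\sim N(0,R)$. The corresponding posterior for $t$ is normal with precision $\iota+1/R$, so the average is at most $2\Phi(\ell\sqrt{\iota+1/R})-1$. Letting $R\to\infty$ gives $\ell\sqrt\iota\ge z$. Now let $\ell$ decrease to $z\sigma/\sigma_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
\label{app:exact}

\emph{Part (a).} The proof of $\hat\sigma^2=\sigma_n^2+o_p(1)$ in Appendix~\ref{app:valid} uses only independence of the cells, unbiasedness, and bounds that are uniform in $G_j$. It therefore applies when the expectations defining $B_l$ and $\sigma_n$ include the draw of the $G_j$.

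Here $h_{0i}=v_i$ and $h_{1i}=1+\sum_{k\ne i}I_k(v_i-v_k)/\lambda'$. Given $G_j$ and $v_i$, the latter has mean $v_i\nu_j$ and variance
\[
\frac{1+O(\varrho)}{\lambda'}\int\frac{(v_i-v)^2}{v}\,G_j(dv).
\]
For independent $v,v'$ from $G_j$, the mean of $(v-v')^2/(vv')$ is $2(\mu_j\nu_j-1)$. Since $\chi\to0$, we find $E(I_ih_{li})=\varrho$ for both $l$, and
\begin{gather*}
E(I_ih_{0i}^2)/\varrho=D,\qquad E(I_ih_{0i}h_{1i})/\varrho=1+\chi\to1,\\
E(I_ih_{1i}^2)/\varrho=E(\mu_j\nu_j^2)+\{1+O(\varrho)\}2\chi/\lambda'\to1+\zeta .
\end{gather*}
The $r_i$ are independent, centered and independent of all weights and indicators. Hence $B_l\to\mathcal I$, and the variance at $\omega$ converges to
\[
\sigma_0^2\{1+(1-\omega)^2(D-1)+\omega^2\zeta\}.
\]
Its minimum is $\Delta(D,\zeta)\sigma_0^2$, attained at $\omega=(D-1)/(D-1+\zeta)$.

\emph{Part (b), Step 1: the likelihood ratio.} Put $\kappa=\zeta/\{4(D-1)\}$, so that $\epsilon=\kappa\lambda'$. Then $2\chi/\lambda'\to\zeta$, $\epsilon\asymp\lambda$ and $\epsilon\sqrt n\to\infty$. Take $K=(\epsilon\sqrt n)^{1/2}$, which satisfies (\ref{eq:small}) for every fixed $\gamma$. In this proof constants may depend on $t$ and $\gamma$. By Appendix~\ref{app:alt},
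\[
\frac{dP^\epsilon_{t,\gamma}}{dP^\epsilon}
=\prod_jE\Bigl\{\prod_{i\in A_j}(1+k_i)\Bigm|\text{data}\Bigr\},\qquad
k_i=\rho_i-1+\frac{\gamma\xi_iS_{K,i}}{\sqrt n},
\]
where the expectation is over $a_j$ under $P^\epsilon$.

Given $a_j$, the variables $I_ik_i$ of cell $j$ are independent and centered. Their common second moment $e$ is at most $C\varrho/(n\epsilon)$, because $E(\xi^2\mid a_j)\le C/\epsilon$. The terms of degree at least two in $\prod(1+I_ik_i)$ therefore have total second moment $(1+e)^{\bar N}-1-\bar Ne\le C/n^2$. This sums over cells to $O(J/n^2)=o(1)$. Replacing $\rho_i-1$ by $tS_{K,i}/\sqrt n$ in the linear terms also costs $o(1)$ in total mean square. Conditioning does not increase second moments, so the factor for cell $j$ is $1+Y_j+R_j$ with $ER_j=0$, $\sum ER_j^2\to0$ and
\[
Y_j=n^{-1/2}\sum_{i\in A_j}(t+\gamma\bar\xi_i)S_{K,i},\qquad \bar\xi_i=E(\xi_i\mid\text{data}).
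\]

\emph{Step 2: the information.} The posterior probability of $a_j=a$ is proportional to
\[
H(a)\prod_{i\in A_j}G_a(v_i)\,\{1+O(\lambda)\},
\]
where the last factor accounts for the unsampled units. It does not involve the responses. Call a cell \emph{mixed} if its sampled weights are not all equal. Given $a_j$ and $n_j$, this has probability at most $Cn_j\epsilon$. By (\ref{eq:binom}),
\begin{equation}
E[n_j^k\,1\{\text{mixed},\ n_j\ge l\}]\le C\epsilon\lambda^l .
\label{eq:mixed}
\end{equation}
Always $|\bar\xi_i|\le M/\epsilon$. In a cell that is not mixed, $a_j$ differs from the observed weight $v$ with posterior probability $O(\epsilon)$, and $\xi(v,v)=v-D$. So $|\bar\xi_i|\le C$ in such a cell.

We have $\lambda^{-1}En_j=1$ and
\[
\lambda^{-1}E\sum_{i\in A_j}\bar\xi_i=E(\xi/v)=-\chi/\epsilon\to-2(D-1).
\]
To evaluate $\lambda^{-1}E\sum_{i\in A_j}\bar\xi_i^2$, consider three kinds of cell.

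A cell has exactly one sampled unit, with weight $v$, with probability $\{1+o(1)\}\lambda H(v)/v$. Each $a\ne v$ then has posterior probability $\{1+o(1)\}\epsilon H(a)$, so $\bar\xi=2(v-D)+o(1)$. These cells contribute $4\int(v-D)^2v^{-1}dH=4D(D-1)$ in the limit.

Two given units are the only sampled ones, with weights $v\ne v'$, with probability $\{1+o(1)\}2\epsilon\varrho^2H(v)H(v')/(vv')$. The posterior then puts mass $1/2+o(1)$ on each of $v$ and $v'$. The two values of $\epsilon\bar\xi$ are thus $\pm(v-v')/2+o(1)$. These cells contribute
\[
\frac{1+o(1)}{\lambda}\binom{\bar N}2\frac{\varrho^2}{\epsilon}\iint\frac{(v-v')^2}{vv'}\,dH\,dH\to\frac{D-1}\kappa .
\]

The remaining cells contribute $O(\lambda+\lambda^2/\epsilon)=o(1)$, by (\ref{eq:binom}) and (\ref{eq:mixed}).

The $S_{K,i}$ are independent and centered given the weights, and $E_pS_K^2\to1$. Hence
\[
\sum_jEY_j^2\to t^2-4t\gamma(D-1)+\gamma^2(D-1)(4D+1/\kappa).
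\]
Their fourth moments are bounded, so (\ref{eq:mixed}) also gives
\[
\sum_jEY_j^4\le\frac{CJ}{n^2}E\Bigl\{\sum_{i\in A_j}(1+\bar\xi_i^2)\Bigr\}^2
\le\frac{CJ}{n^2}\Bigl(\lambda+\frac{\lambda^2}{\epsilon^3}\Bigr)
=O\Bigl(\frac1n+\frac{J^2}{n^3}\Bigr)\to0 .
\]

\emph{Step 3: the least favorable direction.} Take $\gamma=2\kappa t/(1+4\kappa D)$. Then $\sum_jY_j=tX_n$ with $X_n$ free of $t$, and the limiting variance is $t^2\iota$ with
\[
\iota=\frac{1+4\kappa}{1+4\kappa D}=\frac1{\Delta(D,\zeta)} .
\]
Apply (\ref{eq:lan}) and Lemma~\ref{lem:length}. \qed

\subsection{Proof of Theorem~\ref{thm:threshold} and Corollary~\ref{cor:main}}
\label{app:threshold}

\emph{Step 1: a lower bound on the likelihood ratio.} We compare $P^\epsilon_{t,\gamma}$ with $P^0$, for $\epsilon\to0$ satisfying (\ref{eq:small}). Constants in this step do not depend on $t$. In a cell with base weight $a$, a unit is sampled with probability $\varrho/a$ under $P^0$. Under the alternative the probability is $p_a=\varrho/a+\varrho\epsilon(1-1/a)$.

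For an unsampled cell, the mean value theorem gives
\[
(1-p_a)^{\bar N}-(1-\varrho/a)^{\bar N}=-\lambda\epsilon(1-1/a)+O(\lambda^2\epsilon).
\]
The leading term has mean zero under $H$, so the likelihood ratio of the cell is $1+O(\lambda^2\epsilon)$.

Under $P^0$ the sampled units of a cell share one weight $v$. If there are $k\ge1$ of them, the likelihood ratio of the cell is
\begin{equation}
\sum_a\frac{H(a)}{H(v)}G_a(v)^k\Bigl(\frac{1-p_a}{1-\varrho/v}\Bigr)^{\bar N-k}\prod_{i\in A_j}\rho_i\{1+\beta_i\xi(a,v)\}.
\label{eq:cell}
\end{equation}
The power of order $\bar N-k$ is $1+O(\lambda\epsilon)$ for $a=v$. For $a\ne v$ it is $1+O(\lambda)$, and then $G_a(v)=\epsilon H(v)$. Moreover,
\[
\sum_aH(a)G_a(v)=H(v),\qquad \sum_aH(a)G_a(v)\xi(a,v)=H(v)(2-\epsilon)(v-D).
\]
Put $\tilde\rho_i=\rho_i\{1+(2-\epsilon)(v_i-D)\beta_i\}$. For $k=1$, these facts show that (\ref{eq:cell}) is at least $e^{-C\lambda\epsilon}\tilde\rho_i$. For $k\ge2$, keep only the term $a=v$. Since $G_v(v)\ge1-\epsilon$, $|\beta_i|\le\epsilon$ and $\xi(v,v)=v-D$, that term is at least $e^{-Ck\epsilon}\prod_{i\in A_j}\tilde\rho_i$. Multiplying over cells,
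\begin{equation}
\frac{dP^\epsilon_{t,\gamma}}{dP^0}\ge e^{-C\epsilon R_n}\prod_{i\in A}\tilde\rho_i,\qquad
R_n=n\lambda+\lambda|A|+\sum_jn_j1\{n_j\ge2\}.
\label{eq:lr}
\end{equation}
By (\ref{eq:binom}), the mean and variance of $R_n$ are both $O(n\lambda)=O(n^2/J)$.

\emph{Step 2: expansion of the product.} Pass to a subsequence on which $E_pS_K^2$ converges, to $\upsilon$ say. Under $P^0$, given the weights and indicators, the $\tilde\rho_i-1$ are independent and centered. The difference between $\sqrt n(\tilde\rho_i-1)$ and $tS_{0,i}+2\gamma(v_i-D)S_{K,i}$ tends to zero in mean square, uniformly in $i$. Apply (\ref{eq:lan}) conditionally, using Chebyshev's inequality for the conditional variance. This gives $\sum_{i\in A}\log\tilde\rho_i=X_n(t,\gamma)-\Omega/2+o_p(1)$, where
\begin{gather*}
X_n(t,\gamma)=n^{-1/2}\sum_{i\in A}\{tS_{0,i}+2\gamma(v_i-D)S_{K,i}\}\rightsquigarrow N(0,\Omega),\\
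\Omega=t^2-4\upsilon(D-1)\gamma(t-D\gamma).
\end{gather*}
Here we used $\int(v-D)v^{-1}dH=1-D$ and $\int(v-D)^2v^{-1}dH=D(D-1)$.

\emph{Step 3: part (a).} Since $n^2/J=o(\sqrt n)$, we can choose $\epsilon\to0$ with $\epsilon\sqrt n\to\infty$ and $\epsilon n^2/J\to0$. Take $K=(\epsilon\sqrt n)^{1/2}$ and $\gamma=t/(2D)$. Then $\epsilon R_n\to_p0$, $\upsilon=1$ and $\Omega=t^2/D$. Lemma~\ref{lem:length} applies with $\iota=1/D$.

\emph{Step 4: part (b).} Fix $K$ large enough that $\liminf E_pS_K^2\ge1/2$, and take $\epsilon=16M\|d\|K/\sqrt n$. Then (\ref{eq:small}) holds for $\gamma=\pm1$. There is a constant $\Lambda$, free of $t$ and $\alpha$, such that the exponent in (\ref{eq:lr}) satisfies $C\epsilon R_n\le\Lambda$ with probability tending to one.

Let $z\ge2D$ and $t=z+(D-1)/4$. Consider the alternatives $(t,1)$ and $(-t,-1)$. They have opposite values of $X_n$ and the same $\Omega\le t^2-2(D-1)(t-D)$. Hence
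\[
\sqrt\Omega\le t-(D-1)/2=z-(D-1)/4 .
\]
Suppose an honest interval has variance at most $\sigma_0^2$ under $P^0$. Since $t>z$, it misses at least one of $c^\top\theta_t$ and $c^\top\theta_{-t}$ with $P^0$-probability tending to one. Add the two noncoverage probabilities and use (\ref{eq:lr}). With $X\sim N(0,\Omega)$, we obtain
\[
2\alpha\ge e^{-\Lambda}Ee^{-|X|-\Omega/2}=2e^{-\Lambda}\Phi(-\sqrt\Omega).
\]
Thus $2\Phi(-z)\ge e^{-\Lambda}\Phi\{-z+(D-1)/4\}$. This is false for all large $z$, that is, for all small $\alpha$.

\emph{Step 5: the corollary.} If (\ref{eq:iff}) holds, apply Theorem~\ref{thm:valid} with $L=\{J(\tau_n^2+n^{-1/2})/n\}^{-1/4}$.

Suppose instead that (\ref{eq:iff}) fails and the benchmark is attainable. Fix an interior $\theta_0$ and a nondegenerate $H$ with $\int a^{-1}dH=1$, so that $D>1$. A length bound along every sequence in a class holds uniformly on that class, and hence under mixtures over it. Every realized design in (\ref{eq:family}) has $\tau^2\le\tau^2(0)\le4\epsilon\log^2M$. By (\ref{eq:ends}), for every $\alpha$ there is thus an honest interval with variance at most $\sigma_0^2$ under $P^\epsilon$, along any subsequence on which $\mathcal I_n(\theta_0)$ converges, $\epsilon\to0$ and $4\epsilon\log^2M\le\tau_n^2$.

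If $J/n^{3/2}\not\to0$, take $\epsilon=0$ and a subsequence on which $J/n^{3/2}$ has a limit in $(0,\infty]$. This contradicts Theorem~\ref{thm:threshold}. Otherwise $\tau_n^2/\lambda$ is bounded away from zero on a subsequence. Take $\epsilon=\kappa\lambda'$ with $\kappa>0$ small. This contradicts Theorem~\ref{thm:exact}(b), because $\Delta>1$. \qed

\subsection{Proof of Proposition~\ref{prp:unknown}}
\label{app:unknown}

Fix a sequence of parameters, cell sizes and designs. Let $u,u'$ be the values of $vq$ for two independent draws from the sample-level law of cell $j$. Put $\epsilon_j=P(u\ne u')$ and $\bar\epsilon=J^{-1}\sum_j\epsilon_j$. By (\ref{eq:binom}),
\[
P(\mathcal C)\le\prod_j\{1-P(n_j=2)\epsilon_j\}\le\exp(-n\lambda\bar\epsilon/C).
\]
Passing to a subsequence, either $P(\mathcal C)\to0$ or $\bar\epsilon=O(J/n^2)$. For bounded $\phi(x,y)$, evaluated at the first of the two draws,
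\begin{equation}
E_s(\phi\mid x_j)-\frac{E_p(q\phi\mid x_j)}{E_p(q\mid x_j)}
=\frac{E_s\{(u'-u)\phi\mid x_j\}}{E_s(u\mid x_j)}=O(\epsilon_j\|\phi\|_\infty).
\label{eq:close}
\end{equation}

Let $\mathcal F$ contain the counts $n_j$ and the data of all cells with $n_j\ge2$. It determines $\mathcal C$. Given $\mathcal F$, the retained units are independent draws from their sample-level laws. Also $P(n_j=1)=\{1+o(1)\}N_jE_p(\pi\mid x_j)$ uniformly in $j$.

With weights $u_i$, the score is exactly centered given $\mathcal F$. Its conditional negative mean derivative and covariance, divided by $n$, are $A_q+o_p(1)$ and $V_q+o_p(1)$.

With weights one, suppose that $\bar\epsilon=O(J/n^2)$. By (\ref{eq:close}) with $\phi=r$, the conditional mean of the score is $O_p(Ln\bar\epsilon)=O_p(LJ/n)=o_p(\sqrt n)$. By (\ref{eq:close}) with $\phi=\dot r$ and $\phi=rr^\top$, its conditional negative mean derivative and covariance, divided by $n$, are both
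\[
E_p\Bigl[v^{-1}\,\frac{E\{q(S-m_q)^{\otimes2}\mid x\}}{E(q\mid x)}\Bigr]+o_p(1).
\]
By (A3) this matrix has eigenvalues bounded away from zero.

In both cases the summands and their first two derivatives are bounded by $CL$, and $L^2=o(\sqrt n)$. The Taylor expansion of Appendix~\ref{app:valid}, Step~3, and the Lindeberg theorem therefore apply given $\mathcal F$. They show that the corresponding credible interval has conditional coverage tending to $1-\alpha$ in probability. The interval with weights one is used only on $\mathcal C\in\mathcal F$, so the overall coverage tends to $1-\alpha$ on either subsequence. This proves honesty.

Finally, if $wq$ is constant within cells, then $\mathcal C$ always occurs, $\bar\epsilon=0$ and $q^\star=1/v$ is proportional to $q$ within each cell. The last displayed matrix is then $\mathcal I^\star$, and the interval has variance at most $\sigma_\star^2$. \qed

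\end{document}
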